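\documentclass[11pt,a4paper]{report}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{satz}{Theorem}[chapter]
\newtheorem{lemma}[satz]{Lemma}
\newtheorem{korollar}[satz]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[satz]{Definition}
\newtheorem{bem}[satz]{Remark}
\newtheorem{beisp}[satz]{Example}
\newtheorem{anwendung}[satz]{Application}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\kt}{\widetilde{k}}
\newcommand{\one}{\mathbf{1}}
\title{Testing Statistical Functionals in Two-Sample Problems with Arbitrary Tangent Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\tableofcontents

\chapter*{Introduction}
\addcontentsline{toc}{chapter}{Introduction}

Independent samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ are drawn from distributions $P\in\mathcal P$ and $Q\in\mathcal Q$, and a real functional $k$ of the product measure is to be tested. The one-sided and the two-sided problem are
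\begin{align}
k(P\otimes Q)\le 0\quad&\text{against}\quad k(P\otimes Q)>0,\label{one}\\
k(P\otimes Q)=0\quad&\text{against}\quad k(P\otimes Q)\ne0.\label{two}
\end{align}
Let $k$ vanish at $P_0\otimes Q_0$ and be differentiable there, with canonical gradient $\kt_1(x)+\kt_2(y)$. With $n=n_1+n_2$, the \emph{gradient tests} reject for large values of
\[
T_n=\frac{\sqrt n}{n_1}\sum_{i=1}^{n_1}\kt_1(X_i)+\frac{\sqrt n}{n_2}\sum_{j=1}^{n_2}\kt_2(Y_j)
\]
or of $|T_n|$. Whether they can be improved depends on the tangent cones $K_1$ of $\mathcal P$ at $P_0$ and $K_2$ of $\mathcal Q$ at $Q_0$.

Ostrovski \cite[Satz 4.49 and Satz 4.53]{O06} proves, under density conditions on the tangent cone, that the gradient tests are asymptotically optimal among similar tests for (\ref{one}) and among unbiased tests for (\ref{two}). The one-sample versions \cite[Theorems 12 and 13]{O13} continue work of Pfanzagl and Wefelmeyer \cite{PW} and Janssen \cite{J}; cf.\ also \cite[Theorem 25.44]{V98}. If $\kt_1\ne0$ and $\kt_2\ne0$, the density conditions hold only when $K_1$ and $K_2$ are vector spaces (Remark \ref{closed}). The power bounds of Lee \cite{Lee} for non-regular models also assume a linear local parameter space. Rieder \cite{R} obtains maximin tests of a simple hypothesis for convex cones of one-sided tangents.

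This paper replaces the density conditions by one that is necessary and sufficient. Let $Z(K_i)$ be the common zero set of all homogeneous Hilbert--Schmidt polynomials that vanish on $K_i$. For arbitrary families $\mathcal P,\mathcal Q$ and $\kt_1\ne0$, $\kt_2\ne0$, each of the two gradient tests is asymptotically optimal \emph{if and only if}
\begin{equation}
K_i+\R\kt_i\subset Z(K_i)\qquad\text{for }i=1,2.\tag{C}\label{C}
\end{equation}
When (\ref{C}) fails, the one-sided problem has no optimal similar test sequence and no optimal unbiased one.

Chapter 1 fixes the local model and reduces all questions to a Gaussian shift. Chapter 2 treats the hull $Z$. It constructs bounded statistics whose expectation has prescribed zeros, and uses the product structure of the two-sample cone to put (\ref{C}) into three equivalent forms.

Chapter 3 contains the main result, Theorem \ref{main}. It also determines how much power the one-sided gradient test can lose. Along alternatives $th$ with $t\downarrow0$, its distance from the power envelope of the similar tests is either zero or asymptotic to $ct^{2m-1}$, with explicit $c>0$ and $m$ (Theorem \ref{loss}). If both samples contribute to the gradient, then $m\ge2$. The loss is then $O(t^3)$ in every model, whereas with one sample it can be of order $t$.

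Chapter 4 applies the criterion. The Wilcoxon test remains optimal in a model of monotone densities, where the cones are not convex and the corresponding one-sample problem has no optimal similar test. Sparse normal means show that every exponent $3,5,7,\dots$ occurs.

\chapter{Foundations}

We first recall the local model of \cite{O06} and its classes of tests. We then pass to the limit experiment and list the facts about Gaussian expansions that are used later.

\section{Tangent cones and gradient tests}

Throughout, $n_2/n\to d\in(0,1)$ and $\alpha\in(0,1)$. We write $\Phi$ for the standard normal distribution function and put $u=\Phi^{-1}(1-\alpha)$ and $u'=\Phi^{-1}(1-\alpha/2)$. A \emph{cone} is a nonempty set $C$ with $\R C\subset C$.

A map $t\mapsto P_t$ from an open interval around $0$ into $\mathcal P$ is an $L_2$-differentiable curve with tangent $g$ if
\begin{equation}
\Big\|\frac2t\Big(\Big(\frac{dP_t}{dP_0}\Big)^{1/2}-1\Big)-g\Big\|_{L_2(P_0)}+\frac1{t^2}P_t\Big(\frac{dP_t}{dP_0}=\infty\Big)\longrightarrow0\qquad(t\to0).\label{curve}
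\end{equation}
The tangents form a cone $K_1$, with closed linear span $H_1$. The family $\mathcal Q$ gives $K_2$ and $H_2$ in the same way. The tangents of curves $P_t\otimes Q_t$ are exactly the functions $g_1(x)+g_2(y)$ with $g_i\in K_i$, cf.\ \cite[Section 1.3]{O06}. Following \cite[Section 4.4]{O06}, we set
\[
K=K_1\times K_2,\qquad H=H_1\oplus H_2,\qquad
\langle g,h\rangle=(1-d)\int g_1h_1\,dP_0+d\int g_2h_2\,dQ_0,
\]
and regard $H_1,H_2$ as subspaces of $H$.

Differentiability of $k$ means that there are $\kt_i\in H_i$ such that the derivative of $k$ along any curve with tangent $g\in K$ is $\int\kt_1g_1\,dP_0+\int\kt_2g_2\,dQ_0$. We always assume $(\kt_1,\kt_2)\ne0$. The gradient is called \emph{nondegenerate} if both components are nonzero. The one-sample problem is the degenerate case $\mathcal Q=\{Q_0\}$.

Let $\sigma$ be the norm of $(\kt_1/(1-d),\kt_2/d)$ and $e=(e_1,e_2)$ the unit vector in this direction. Define
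\[
\theta(h)=\langle e,h\rangle,\qquad N=\{h\in H:\theta(h)=0\},\qquad \Pi h=h-\theta(h)e.
\]
The gradient tests are $\psi_{1n}=\one\{T_n>\sigma u\}$ and $\psi_{2n}=\one\{|T_n|>\sigma u'\}$.

\begin{bem}[the density conditions]\label{closed}
The cones $K_i$ are closed, by the usual diagonal argument. Let $g_j\to g$, where $g_j$ is the tangent of $t\mapsto P_t^{(j)}$. Choose $\varepsilon_j\downarrow0$ so that the expression (\ref{curve}) for this curve is at most $1/j$ when $0<|t|\le\varepsilon_j$. The curve equal to $P_t^{(j)}$ for $\varepsilon_{j+1}<|t|\le\varepsilon_j$ has tangent $g$.

Satz 4.49 of \cite{O06} assumes that $K\cap N$ is dense in $N$, which therefore means $N\subset K$. Satz 4.53 assumes in addition that $K$ is dense in $H$, which means $K=H$. For a nondegenerate gradient, $N$ projects onto both $H_1$ and $H_2$. In that case $N\subset K$ already forces $K=H$.
\end{bem}

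\section{Implicit alternatives and the limit experiment}

Take a curve with tangent $g\in K$ and numbers $t_n$ with $\sqrt n\,t_n\to t>0$. We write $P_{n,h}$ for any such sequence $P_{t_n}^{n_1}\otimes Q_{t_n}^{n_2}$ with $tg=h$, and $E_{n,h}$ for its expectation. Statements about $P_{n,h}$ refer to all these sequences. As the reference measure $P_{n,0}$ we use $P_0^{n_1}\otimes Q_0^{n_2}$. Since $\sqrt n\,k(P_{t_n}\otimes Q_{t_n})\to\sigma\theta(h)$, the implicit hypotheses are given by $\theta(h)\le0$ for (\ref{one}) and by $\theta(h)=0$ for (\ref{two}). The other $h\in K$ give the implicit alternatives.

\begin{defi}[classes of tests]
A test sequence $(\varphi_n)$ has \emph{level $\alpha$} if $\limsup E_{n,h}\varphi_n\le\alpha$ for all implicit hypotheses. It is \emph{unbiased} if also $\liminf E_{n,h}\varphi_n\ge\alpha$ for all implicit alternatives. It is \emph{similar} if $E_{n,h}\varphi_n\to\alpha$ for all $h\in K\cap N$. A member $(\varphi_n^*)$ of one of these classes is \emph{asymptotically optimal} in it if $\limsup E_{n,h}(\varphi_n-\varphi_n^*)\le0$ for every member $(\varphi_n)$ and every implicit alternative.
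\end{defi}

Put $L_n(h)=n^{-1/2}(\sum_ih_1(X_i)+\sum_jh_2(Y_j))$. Local asymptotic normality gives
\begin{equation}
\log\frac{dP_{n,h}}{dP_{n,0}}=L_n(h)-\tfrac12\|h\|^2+o_{P_{n,0}}(1),\label{lan}
\end{equation}
cf.\ \cite[Sections 3.2 and 4.4]{O06}. Under $P_{n,0}$, the finite-dimensional laws of $L_n$ converge to those of a centred Gaussian process $L$ with $E_0[L(g)L(h)]=\langle g,h\rangle$. On the $\sigma$-field generated by $L$ we put
\[
\ell_h=\exp(L(h)-\tfrac12\|h\|^2),\qquad E_hb=E_0[b\,\ell_h]\qquad(h\in H).
\]
The terms of the definition are applied to single tests in this Gaussian shift in the obvious way. The side conditions concern only $h\in K$.

Let $\xi=L(e)$. Since $T_n=\sigma L_n(e)+o_{P_{n,0}}(1)$, Le Cam's third lemma shows that the power functions of the gradient tests converge to those of
\[
\psi_1=\one\{\xi>u\},\qquad\psi_2=\one\{|\xi|>u'\}.
\]
Both are similar, and each is unbiased for its problem.

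The next lemma is a version of the classical representation theorem, cf.\ \cite{V91}. We need both directions, without separability of $H$, and so include a proof.

\begin{lemma}[passage to the limit]\label{transfer}
\textup{(a)} For every test sequence $(\varphi_n)$ and every free ultrafilter $\mathcal U$ on $\mathbb N$ there is a test $\varphi$ with $\lim_{\mathcal U}E_{n,h}\varphi_n=E_h\varphi$ for all $h\in K$.

\textup{(b)} For every test $\varphi$ there is a test sequence with $E_{n,h}\varphi_n\to E_h\varphi$ for all $h\in K$.
\end{lemma}

\begin{proof}
Call $F=f(L(g_1),\dots,L(g_r))$ with $f$ bounded and continuous a cylinder function, and let $F_n$ be the same expression in $L_n$. It suffices to obtain
\begin{equation}
E_{n,0}[\varphi_nF_n]\longrightarrow E_0[\varphi F]\quad\text{for all cylinder functions }F,\label{cyl}
\end{equation}
along $\mathcal U$ in case (a). Indeed, with $\lambda_n=dP_{n,h}/dP_{n,0}$ and $c>0$,
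\[
0\le E_{n,h}\varphi_n-E_{n,0}[\varphi_n\min(\lambda_n,c)]\le1-E_{n,0}\min(\lambda_n,c)\longrightarrow E_0(\ell_h-c)^+.
\]
For $F=\min(\ell_h,c)$, (\ref{lan}) gives $E_{n,0}|\min(\lambda_n,c)-F_n|\to0$. Now apply (\ref{cyl}) and let $c\to\infty$.

(a) We have $E_{n,0}|F_n|\to E_0|F|$. Hence $F\mapsto\lim_{\mathcal U}E_{n,0}[\varphi_nF_n]$ is a well-defined positive linear functional, bounded by $E_0|F|$. Cylinder functions are dense in $L_1$, so the functional is represented by some $\varphi$ with $0\le\varphi\le1$.

(b) Choose cylinder tests $\varphi^{(j)}$ with $E_0|\varphi^{(j)}-\varphi|<2^{-j-1}$. Choose $\nu_1<\nu_2<\cdots$ with $E_{n,0}|\varphi^{(j+1)}_n-\varphi^{(j)}_n|<2^{-j}$ for $n\ge\nu_j$, and put $\varphi_n=\varphi_n^{(j)}$ for $\nu_j\le n<\nu_{j+1}$. Then $E_{n,0}|\varphi_n-\varphi_n^{(j)}|\le2^{1-j}$ for all $n\ge\nu_j$. Letting first $n$ and then $j$ tend to infinity yields (\ref{cyl}).
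\end{proof}

Both passages preserve level, unbiasedness and similarity, and $\mathcal U$ can be chosen to contain any given subsequence. Thus $(\psi_{in})$ is asymptotically optimal in a class exactly when $\psi_i$ is optimal in the corresponding class of the Gaussian shift. Likewise, every asymptotically optimal sequence yields an optimal test. All further proofs take place in the Gaussian shift.

\section{Wiener chaos}

Let $H^{\odot m}$ be the symmetric Hilbert tensor power of $H$, and $I_m$ the multiple integral with respect to $L$. Norms $\|\cdot\|_p$ refer to $E_0$. We use the following standard facts, cf.\ \cite[Chapter 1]{Nu}.
\begin{enumerate}
\item[(W1)] Every $b\in L_2$ has a unique orthogonal expansion $b=\sum_{m\ge0}I_m(f_m)$ with $f_m\in H^{\odot m}$. We have $E_0[I_m(f)I_m(g)]=m!\langle f,g\rangle$ and $\ell_h=\sum_mI_m(h^{\otimes m})/m!$. Hence
\begin{equation}
E_hb=\sum_{m\ge0}\langle f_m,h^{\otimes m}\rangle\qquad(h\in H).\label{series}
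\end{equation}
\item[(W2)] If $M\subset H$ is a closed subspace and $f\in M^{\odot m}$, then $I_m(f)$ is measurable with respect to the $L(g)$, $g\in M$. It is a polynomial of degree at most $m$ in them if $\dim M<\infty$. Always $\|I_m(f)\|_4\le3^{m/2}\|I_m(f)\|_2$.
\item[(W3)] Let $U,F$ be smooth functions of a standard normal vector in $\R^r$ whose derivatives of all orders have polynomial growth. Let $U_l,F_l$ be their chaos components, and $D^j$ the tensor of $j$th partial derivatives. Then $E\langle D^jU,D^jF\rangle=\sum_{l\ge j}\frac{l!}{(l-j)!}E[U_lF_l]$.
\end{enumerate}

\chapter{Polynomial hulls of tangent cones for the two-sample problem}

A side condition imposed on a cone extends automatically to a larger set. This chapter identifies that set and then examines it for products of two cones.

\section{The polynomial hull}

\begin{defi}[forms and hull]
A \emph{form} of degree $m$ on a Hilbert space $H$ is a function $p(h)=\langle f,h^{\otimes m}\rangle$ with $f\in H^{\odot m}$. The \emph{polynomial hull} $Z(C)$ of a cone $C\subset H$ is the common zero set of all forms vanishing on $C$.
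\end{defi}

In finite dimensions $Z(C)$ is the real Zariski closure of $C$. Let $V_m(C)$ be the closed span of $\{g^{\otimes m}:g\in C\}$. Then $h\in Z(C)$ exactly when $h^{\otimes m}\in V_m(C)$ for all $m$. Products of forms, directional derivatives of forms, and compositions of forms with bounded linear maps are forms.

By Taylor's formula, (\ref{C}) can be restated as follows: \emph{whenever a form on $H_i$ vanishes on $K_i$, so does its derivative in the direction $\kt_i$.}

\begin{lemma}[extension of side conditions]\label{extend}
Let $b=\sum_mI_m(f_m)\in L_2$ satisfy $E_gb=0$ for all $g$ in a cone $C$. Then $f_m\perp V_m(C)$ for all $m$, and $E_hb=0$ for all $h\in Z(C)$.
\end{lemma}

\begin{proof}
For $g\in C$ the power series $t\mapsto E_{tg}b$ in (\ref{series}) vanishes identically. So all its coefficients $\langle f_m,g^{\otimes m}\rangle$ are zero. The second claim follows from (\ref{series}).
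\end{proof}

To construct tests we need a converse with bounded $b$. In finite dimensions it is provided by the $D$-method of Wijsman \cite{W}, which applies a differential operator to a function of compact support. In infinite dimensions we use a cutoff built from the polynomial and all its derivatives. This makes the bounds independent of the dimension.

\begin{lemma}[bounded statistics with prescribed zeros]\label{bounded}
Let $p(h)=\langle f,h^{\otimes m}\rangle$ be a nonzero form and $\varepsilon>0$. There are a bounded random variable $b$ and a function $q:H\to(0,1]$ such that
\[
E_hb=p(h)q(h)\quad\text{for all }h\in H,\qquad\|b-I_m(f)\|_2\le\varepsilon.
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon<\|I_m(f)\|_2$. Fix a smooth $\rho:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let $R>0$. Constants $c$ depend only on $m$ and $\rho$.

Suppose first that $f\in M^{\odot m}$ with $\dim M=r<\infty$. Choose an orthonormal basis $v_1,\dots,v_r$ of $M$. Then $W=I_m(f)$ is a polynomial in $x=(L(v_1),\dots,L(v_r))$. With Euclidean norms on tensors, put
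\[
S=\sum_{j=0}^m|D^jW|^2,\qquad F=\rho(S/R),\qquad b=\sum_{j=0}^m\frac{(-1)^j}{j!}\langle D^jW,D^jF\rangle .
\]
The last expression is the Wick product of $W$ and $F$, cf.\ \cite{HY}.

By Leibniz' rule, $D^l|D^jW|^2$ is a sum of $2^l$ contractions. The norm of each is at most $|D^{j+i}W|\,|D^{j+l-i}W|$, where $i$ is the number of derivatives falling on the first factor. Since $D^{m+1}W=0$, summation over $j$ and the Cauchy--Schwarz inequality give $|D^lS|\le2^lS$. The chain rule now gives $|D^jF|\le c\,\one\{R\le S\le2R\}$ for $1\le j\le m$. Consequently
\begin{equation}
|b|\le c\sqrt R,\qquad|b-W|\le c\sqrt S\,\one\{S\ge R\}.\label{cut}
\end{equation}
For any polynomial $U$ of degree at most $m$, (W3) yields
\[
\sum_{j=0}^m\frac{(-1)^j}{j!}E_0\langle D^jU,D^jF\rangle=\sum_{l=0}^mE_0[U_lF_l]\sum_{j=0}^l(-1)^j\binom lj=E_0U\,E_0F.
\]
This is a case of the covariance identity of \cite{HP}. It also holds for translates of $F$. Under $E_h$ the vector $x$ is merely translated, so
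\begin{equation}
E_hb=E_hW\,E_hF=p(h)\,E_hF.\label{wick}
\end{equation}

For general $f$, take $f_i\to f$ of the kind just treated, with associated $W_i,S_i,F_i,b_i$. Computing in a common finite-dimensional subspace, the triangle inequality and (W3) give $\|S_i^{1/2}-S_j^{1/2}\|_2\le c\|f_i-f_j\|$. Thus $(S_i)$ converges in $L_1$ and is uniformly integrable. By (\ref{cut}) we can choose one $R$ with $\|b_i-W_i\|_2\le\varepsilon$ for all $i$.

Along a subsequence, $b_i\to b$ and $F_i\to F$ weakly in $L_2$. The bounds $|b|\le c\sqrt R$, $0\le F\le1$ and $\|b-I_m(f)\|_2\le\varepsilon$ persist. So does (\ref{wick}), because $\ell_h\in L_2$. If $F=0$ almost surely, then $b=0$ by (\ref{wick}) and Lemma \ref{extend}, contrary to the choice of $\varepsilon$. Hence $q(h)=E_hF$ is positive for every $h$.
\end{proof}

\section{Products of two cones}

\begin{defi}[crossing points]
The set $\Sigma$ consists of all $g\in K\cap N$ for which there is a $v\in H\setminus N$ with $g+\tau v\in K$ for all small $|\tau|$.
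\end{defi}

Since $K$ spans a dense subspace of $H$, it is not contained in $N$. Thus $0\in\Sigma$, and $\Sigma$ is a cone.

With two samples, crossing points are produced by the bounded bilinear map
\[
B(x_1,x_2)=\big(\theta(x_2)x_1,\,-\theta(x_1)x_2\big),\qquad x_i\in H_i.
\]
It sends $K_1\times K_2$ into $K\cap N$. If moreover $\theta(x_1)\ne0$, then $B(x_1,x_2)\in\Sigma$, with $v=(x_1,0)$. We also have
\begin{equation}
B(x_1,x_2)=\theta(x_2)\,x\qquad\text{for }x=(x_1,x_2)\in N.\label{B}
\end{equation}
For a nondegenerate gradient we put $z=(-e_1/\|e_1\|^2,\,e_2/\|e_2\|^2)$. Then $z\in N$ and $\theta(z_2)=1$.

\begin{satz}[equivalent forms of the criterion]\label{algebra}
For a nondegenerate gradient the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] condition \textup{(\ref{C})};
\item[\textup{(ii)}] $\Pi(K)\subset Z(\Sigma)$;
\item[\textup{(iii)}] $\Pi(K)\subset Z(K\cap N)$;
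\item[\textup{(iv)}] $\Pi(K)\subset Z(K)$.
\end{enumerate}
\end{satz}

\begin{proof}
(i)$\Rightarrow$(ii). Let the form $p$, of degree $m$, vanish on $\Sigma$. The function $\theta(x_1)\,p(B(x_1,x_2))$ is a form in each variable separately and vanishes on $K_1\times K_2$. Treating one variable at a time, we see that it vanishes on $Z(K_1)\times Z(K_2)$.

Let $h\in K$ and $x=\Pi h+\tau z\in N$. Then $x_i\in K_i+\R\kt_i\subset Z(K_i)$. By (\ref{B}) and $\theta(x_1)=-\theta(x_2)$, this gives $\theta(x_2)^{m+1}p(x)=0$. The factor $\theta(x_2)$ vanishes for only one value of $\tau$. By continuity $p(x)=0$ for all $\tau$, and so $p(\Pi h)=0$.

(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) follows from $\Sigma\subset K\cap N\subset K$.

(iv)$\Rightarrow$(i). Let $p$ be a form on $H_1$ vanishing on $K_1$, and let $h_1\in K_1$, $\tau\in\R$. Since $e_2\ne0$, we have $\theta(K_2)=\R$. Choose $h_2\in K_2$ so that $h=(h_1,h_2)$ has $\theta(h)=\tau$. The form $x\mapsto p(x_1)$ vanishes on $K$, hence at $\Pi h$. This says $p(h_1-\tau e_1)=0$. The second cone is treated in the same way.
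\end{proof}

\begin{lemma}[forms of low degree]\label{low}
Let the gradient be nondegenerate. Suppose that, for $i=1,2$, no nonzero form of degree $j$ on $H_i$ vanishes on $K_i$. Then every form of degree $j$ that vanishes on $K\cap N$ vanishes on $N$. In particular $V_1(K\cap N)=N$ for every nondegenerate gradient.
\end{lemma}

\begin{proof}
For such a form $p$, the function $p\circ B$ is a form of degree $j$ in each variable and vanishes on $K_1\times K_2$. Hence it vanishes identically. By (\ref{B}), $p(x)=0$ for all $x\in N$ with $\theta(x_2)\ne0$. Adding small multiples of $z$ shows that these points are dense in $N$. For $j=1$ the assumption holds by the definition of $H_i$.
\end{proof}

\chapter{Asymptotically optimal testing for arbitrary tangent cones}

The one-sided and the two-sided problem are first treated for any nonzero gradient. Theorem \ref{algebra} then turns the resulting conditions into (\ref{C}). The last section computes the loss of power.

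Let $\G$ be the $\sigma$-field generated by the $L(g)$, $g\in N$. Since $\ell_h=\ell_{\Pi h}\ell_{\theta(h)e}$, under $E_h$ the variable $\xi$ is normal with mean $\theta(h)$ and variance $1$, and is independent of $\G$. On $\G$, the expectations $E_h$ and $E_{\Pi h}$ agree. For bounded $b$,
\begin{equation}
E_\eta\big[E_0(b\mid\G)\big]=E_\eta b\qquad(\eta\in N).\label{cond}
\end{equation}

\section{Asymptotically optimal one-sided tests}

For $s\in[0,1]$ put $G_\vartheta(s)=\Phi(\Phi^{-1}(s)+\vartheta)$. On $(0,1)$ we have
\begin{equation}
G_\vartheta'(s)=e^{-\vartheta\Phi^{-1}(s)-\vartheta^2/2},\qquad
G_\vartheta''(s)=-\frac{\vartheta e^{-\vartheta^2}}{\Phi'(\Phi^{-1}(s)-\vartheta)}.\label{G}
\end{equation}
A $\G$-measurable $s$ with values in $[0,1]$ defines the test $\varphi_s=\one\{\xi>-\Phi^{-1}(s)\}$ of conditional level $s$. Its power is $E_h\varphi_s=E_{\Pi h}G_{\theta(h)}(s)$. The constant $s=\alpha$ gives $\psi_1$.

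\begin{lemma}[conditional Neyman--Pearson bound]\label{NP}
Let $\varphi$ be a test and $s=E_0(\varphi\mid\G)$. If $\vartheta=\theta(h)>0$, then
\[
E_h\varphi\le E_h\varphi_s\le G_\vartheta(E_{\Pi h}\varphi).
\]
For $\vartheta<0$ both inequalities are reversed.
\end{lemma}

\begin{proof}
Where $s\in\{0,1\}$, the two tests agree almost surely. Elsewhere
$\vartheta(\varphi_s-\varphi)(e^{\vartheta\xi}-e^{-\vartheta\Phi^{-1}(s)})\ge0$. Conditioning on $\G$ gives $\vartheta E_0[(\varphi_s-\varphi)e^{\vartheta\xi}\mid\G]\ge0$. Multiplying by $\ell_{\Pi h}$ and integrating proves the first inequality. The second follows from Jensen's inequality, (\ref{G}) and (\ref{cond}).
\end{proof}

\begin{lemma}[perturbation of the gradient test]\label{perturb}
Let $\theta(h)>0$, and let $b$ be bounded with $E_{\Pi h}b>0$. Then there are $\varepsilon>0$ and a test $\varphi$ such that $E_h\varphi>E_h\psi_1$ and
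\[
\operatorname{sign}\big(E_g\varphi-\alpha-\varepsilon E_gb\big)=\operatorname{sign}\theta(g)\qquad\text{for all }g\in H.
\]
\end{lemma}

\begin{proof}
Take $\varphi=\varphi_s$ with $s=\alpha+\varepsilon E_0(b\mid\G)$, where $\varepsilon$ is so small that $s\in[\alpha/2,(1+\alpha)/2]$. With $\vartheta=\theta(g)$,
\[
E_g\varphi-\alpha-\varepsilon E_gb=E_{\Pi g}[G_\vartheta(s)-s]+\varepsilon(E_{\Pi g}b-E_gb).
\]
The first term on the right has the sign of $\vartheta$. Its modulus is at least $c\min(|\vartheta|,1)$, where $c>0$ depends only on $\alpha$. The second term has modulus at most $2\varepsilon\|b\|_\infty\min(|\vartheta|,1)$, because $\|\ell_g-\ell_{\Pi g}\|_1=4\Phi(|\vartheta|/2)-2$. This proves the claim about signs for all small $\varepsilon$. Finally, the derivative of $E_h\varphi$ with respect to $\varepsilon$ at $0$ is $G'_{\theta(h)}(\alpha)E_{\Pi h}b>0$.
\end{proof}

\begin{lemma}[uniqueness]\label{unique}
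If $\varphi$ is optimal among the similar tests for \textup{(\ref{one})}, then $\varphi=\psi_1$ almost surely. For a nondegenerate gradient, the same holds if $\varphi$ is optimal among the unbiased tests for \textup{(\ref{one})}.
\end{lemma}

\begin{proof}
In both cases $E_0\varphi=\alpha$; for an unbiased test this follows from continuity of the power at $0$. By (\ref{series}), $E_{tg}\varphi=\alpha+t\langle w,g\rangle+O(t^2)$, where $\langle w,g\rangle=E_0[\varphi L(g)]$. The power is at most $\alpha$ on the cone $K\cap N$. Hence $w$ is orthogonal to $V=V_1(K\cap N)\subset N$.

Let $h\in K$ with $\theta(h)>0$. Let $v$ be the unit vector along the component of $h$ orthogonal to $V$, so that $\theta(v)>0$. The test $\chi=\one\{L(v)>u\}$ has power $\Phi(\langle v,g\rangle-u)$ and is similar. For a nondegenerate gradient, Lemma \ref{low} gives $v=e$, so $\chi$ is also unbiased.

Comparing powers at $th$ as $t\downarrow0$ gives $\langle w,h\rangle\ge\Phi'(u)\langle v,h\rangle$. Since $\langle w,h\rangle=\langle w,v\rangle\langle v,h\rangle$, this means $E_0[\varphi L(v)]\ge\Phi'(u)=E_0[\chi L(v)]$. Thus the nonnegative variable $(\chi-\varphi)(L(v)-u)$ has expectation at most zero, and $\varphi=\chi$ almost surely.

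In particular $v$ does not depend on $h$. Therefore $K\subset V+\R v$ and $H=V\oplus\R v$. As $e\perp V$ and $\theta(v)>0$, we obtain $v=e$.
\end{proof}

\begin{defi}[loss of power]
For $h\in K$ with $\theta(h)>0$ put
\[
\Delta(h)=\sup_{(\varphi_n)}\ \limsup_{n\to\infty}E_{n,h}(\varphi_n-\psi_{1n}),
\]
where the supremum runs over all similar test sequences.
\end{defi}

By Lemma \ref{transfer}, $\Delta(h)$ is the supremum of $E_h(\varphi-\psi_1)$ over the similar tests $\varphi$ of the Gaussian shift.

\begin{satz}[one-sided similar tests]\label{onesided}
We have $\Delta(h)=0$ if and only if $\Pi h\in Z(K\cap N)$. An asymptotically optimal similar test sequence for \textup{(\ref{one})} exists if and only if $\Pi(K)\subset Z(K\cap N)$. In that case $(\psi_{1n})$ is such a sequence.
\end{satz}

\begin{proof}
Let $\Pi h\in Z(K\cap N)$. Every similar test has $E_{\Pi h}\varphi=\alpha$, by Lemma \ref{extend} applied to $\varphi-\alpha$. Lemma \ref{NP} gives $\Delta(h)=0$.

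Otherwise some form $p$ vanishes on $K\cap N$ and has $p(\Pi h)>0$. Take $b$ from Lemma \ref{bounded}. The test of Lemma \ref{perturb} is similar, so $\Delta(h)>0$.

The inclusion $\Pi h\in Z(K\cap N)$ is trivial for $h\in K\cap N$ and is invariant under $h\mapsto-h$. The remaining claims now follow from Lemma \ref{unique}.
\end{proof}

\section{Asymptotically optimal two-sided tests}

\begin{satz}[two-sided unbiased tests]\label{twosided}
\textup{(a)} If $\Pi(K)\subset Z(\Sigma)$, then $(\psi_{2n})$ is asymptotically optimal among the unbiased test sequences for \textup{(\ref{two})}.

\textup{(b)} If $(\psi_{2n})$ is asymptotically optimal in this class, then $\Pi(K)\subset Z(K\cap N)$.
\end{satz}

\begin{proof}
(a) Let $\varphi$ be unbiased and $\beta(g)=E_g\varphi$. The directional derivative
\[
\partial_v\beta(g)=E_g[\varphi\,(L(v)-\langle v,g\rangle)]
\]
is linear in $v$. Let $g\in\Sigma$, with crossing direction $v$. We have $\beta(g)\le\alpha\le\beta(g+\tau v)$ for small $\tau\ne0$. Hence $\beta(g)=\alpha$ and $\partial_v\beta(g)=0$.

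By Lemma \ref{extend}, $\beta=\alpha$ on $Z(\Sigma)$, and so on $\Pi(K)$. This set contains $g+\tau\Pi v$ for small $|\tau|$, so $\partial_{\Pi v}\beta(g)=0$. Subtracting gives $\theta(v)\partial_e\beta(g)=0$. Thus $E_g[\varphi\xi]=0$ for all $g\in\Sigma$. A second application of Lemma \ref{extend} yields
\begin{equation}
E_\eta\varphi=\alpha,\qquad E_\eta[\varphi\xi]=0\qquad(\eta\in\Pi(K)).\label{side}
\end{equation}
The test $\psi_2$ satisfies the same equations.

Let $h\in K$ with $\vartheta=\theta(h)\ne0$. Choose $c_0,c_1$ so that the convex function $e^{\vartheta x}-c_0-c_1x$ vanishes at $\pm u'$. Then $(\psi_2-\varphi)(e^{\vartheta\xi}-c_0-c_1\xi)\ge0$. Applying $E_{\Pi h}$ and (\ref{side}) gives $E_h\psi_2\ge E_h\varphi$.

(b) Suppose that a form $p$ vanishes on $K\cap N$ and that $p(\Pi h)\ne0$ for some $h\in K$. Then $\theta(h)\ne0$. Apply Lemma \ref{bounded} to $p^2$ and put $a=E_0(b\mid\G)$, so that $E_\eta a=p(\eta)^2q(\eta)$ on $N$. For small $\varepsilon>0$ let
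\[
s=\alpha+\varepsilon a,\qquad\varphi=\one\{|\xi|>\Phi^{-1}(1-s/2)\}.
\]
Its power is $E_g\varphi=E_{\Pi g}\widetilde G_{\theta(g)}(s)$, where $\widetilde G_\vartheta(s)=G_\vartheta(s/2)+G_{-\vartheta}(s/2)$. The two-sided Gauss test is unbiased, that is, $\widetilde G_\vartheta(s)\ge s$, with equality for $\vartheta=0$. Hence $E_g\varphi\ge\alpha$ on $H$, with equality on $K\cap N$, and $\varphi$ is unbiased. The derivative of $E_h\varphi$ at $\varepsilon=0$ is $\widetilde G'_{\theta(h)}(\alpha)\,p(\Pi h)^2q(\Pi h)>0$. So $\psi_2$ is not optimal.
\end{proof}

\begin{bem}
If $N\subset K$, the condition of Theorem \ref{onesided} holds. If $K=H$, then $\Sigma=N$ and Theorem \ref{twosided}(a) applies. By Remark \ref{closed}, we recover \cite[Satz 4.49 and Satz 4.53]{O06} and \cite[Theorems 12 and 13]{O13}. In those works $\psi_{1n}$ also minimizes the limiting rejection probability of similar tests under the implicit hypotheses. This remains true under the condition of Theorem \ref{onesided}, by the case $\vartheta<0$ of Lemma \ref{NP}.
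\end{bem}

\section{The criterion for two-sample problems}

\begin{satz}[main theorem]\label{main}
Let $\mathcal P$ and $\mathcal Q$ be arbitrary, and let $\kt_1\ne0$ and $\kt_2\ne0$. The following are equivalent:
\begin{enumerate}
\item $K_i+\R\kt_i\subset Z(K_i)$ for $i=1,2$.
\item $(\psi_{1n})$ is asymptotically optimal among the similar test sequences for \textup{(\ref{one})}.
\item $(\psi_{1n})$ is asymptotically optimal among the unbiased test sequences for \textup{(\ref{one})}.
\item $(\psi_{2n})$ is asymptotically optimal among the unbiased test sequences for \textup{(\ref{two})}.
\item At least one of the classes in \textup{2} and \textup{3} has an asymptotically optimal member.
\end{enumerate}
If these statements fail, then some test sequence for \textup{(\ref{one})} that is both similar and unbiased has strictly larger limiting power than $(\psi_{1n})$ at an implicit alternative.
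\end{satz}

\begin{proof}
Assume 1. Then $\Pi(K)\subset Z(\Sigma)$ by Theorem \ref{algebra}, and Theorem \ref{twosided}(a) gives 4. A similar test has power $\alpha$ on $\Sigma$. So does an unbiased test for (\ref{one}), since every point of $\Sigma$ is a limit of alternatives in $K$. By Lemma \ref{extend} the power equals $\alpha$ on $\Pi(K)$. Lemma \ref{NP} gives 2 and 3, and hence 5.

Assume that 1 fails. By Theorem \ref{algebra}(iii) and Theorem \ref{twosided}(b), statement 4 fails. By Theorem \ref{algebra}(iv) there are $h\in K$ and a form $p$ vanishing on all of $K$ with $p(\Pi h)\ne0$. Necessarily $\theta(h)\ne0$. After changing signs we have $\theta(h)>0$ and $p(\Pi h)>0$. Lemma \ref{bounded} gives a bounded $b$ with $E_gb=0$ on $K$ and $E_{\Pi h}b>0$.

For the test $\varphi$ of Lemma \ref{perturb}, $E_g\varphi-\alpha$ has the sign of $\theta(g)$ for all $g\in K$. So $\varphi$ is similar and unbiased, and $E_h\varphi>E_h\psi_1$. With Lemma \ref{transfer}(b), this proves the last assertion and shows that 2 and 3 fail. By Lemma \ref{unique}, statement 5 fails as well.
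\end{proof}

\begin{bem}
The criterion does not involve $\alpha$ or $d$, and it is checked on each sample separately. The use of polynomial constraints in the study of similar tests goes back to Wijsman \cite{W} and Linnik \cite{Li}. For unbiased tests in multinomial models, cf.\ McCormack \cite{M}. Condition (\ref{C}) says that $Z(K_i)$ is a cylinder in the direction $\kt_i$. Conditions of this type occur in the work of Kagan and Palamodov \cite{KP} on optimal unbiased estimation in finite-dimensional exponential families.
\end{bem}

\begin{bem}
Two questions about (\ref{two}) are left open. We do not decide whether a sequence other than $(\psi_{2n})$ can be optimal when (\ref{C}) fails. For a degenerate gradient, we have only the sufficient and the necessary condition of Theorem \ref{twosided}.
\end{bem}

If only the level is prescribed, the cone itself takes the place of its hull.

\begin{satz}[tests of level $\alpha$]\label{level}
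Let the gradient be nondegenerate and let $K_1,K_2$ be weakly closed. Then $(\psi_{1n})$ is asymptotically optimal among all level $\alpha$ sequences for \textup{(\ref{one})} if and only if $K_i+\R\kt_i\subset K_i$ for $i=1,2$.
\end{satz}

\begin{proof}
If the condition holds, then $\Pi(K)\subset K\cap N$ and Lemma \ref{NP} applies.

Suppose instead that, say, $h_1\in K_1$ and $h_1-\tau e_1\notin K_1$. We may assume $\tau>0$. Choose $h_2\in K_2$ so that $\theta(h)=\tau$; then $\Pi h\notin K$. As $K$ is weakly closed, there are orthonormal $v_1,\dots,v_r$ and $\delta>0$ with $\sum_j\langle v_j,g-\Pi h\rangle^2\ge\delta$ for all $g\in K$. The bounded variable
\[
b=2^{r/2}\exp\Big(-\tfrac12\sum_j\big(L(v_j)-\langle v_j,\Pi h\rangle\big)^2\Big)-e^{-\delta/4}
\]
has $E_gb=\exp(-\frac14\sum_j\langle v_j,g-\Pi h\rangle^2)-e^{-\delta/4}$. This is nonpositive on $K$ and positive at $\Pi h$. The test of Lemma \ref{perturb} has level $\alpha$ and is more powerful than $\psi_1$ at $h$.
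\end{proof}

\section{The loss of power}

Fix $h\in K$ with $\vartheta=\theta(h)>0$, and put $\eta=\Pi h$. Let $\delta_j$ be the distance of $\eta^{\otimes j}$ from $V_j(K\cap N)$, and let
\[
m=m(h)=\inf\{j\ge1:\delta_j>0\}.
\]
Thus $m$ is the least degree of a form that vanishes on $K\cap N$ but not at $\eta$. If $m=\infty$, then $\Delta(th)=0$ for all $t>0$ by Theorem \ref{onesided}.

\begin{satz}[exact local loss]\label{loss}
Let $t\downarrow0$. If $m=1$, then
\[
\Delta(th)=\Phi'(u)\Big(\sqrt{\vartheta^2+\delta_1^2}-\vartheta\Big)\,t+O(t^2).
\]
If $2\le m<\infty$, then
\[
\Delta(th)=\frac{\Phi'(u)\,\delta_m^2}{2\,m!\,\vartheta}\;t^{2m-1}\,(1+o(1)).
\]
For a nondegenerate gradient, $m\ge2$ and $\Delta(th)=O(t^3)$, whatever the families $\mathcal P$ and $\mathcal Q$ are.
\end{satz}

\begin{proof}
The last assertion follows from the others and Lemma \ref{low}.

Let $m=1$. We use $V,w,v$ and $\chi$ from the proof of Lemma \ref{unique}. Since $\|\ell_{th}-1-tL(h)\|_2=O(t^2)$, we have
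\[
E_{th}\varphi=\alpha+t\langle w,v\rangle\langle v,h\rangle+O(t^2)
\]
uniformly over similar tests. The inequality $(\chi-\varphi)(L(v)-u)\ge0$ gives $\langle w,v\rangle\le\Phi'(u)$, with equality for the similar test $\chi$. Also $\langle v,h\rangle=\operatorname{dist}(h,V)=(\vartheta^2+\delta_1^2)^{1/2}$. Subtracting $E_{th}\psi_1=\alpha+t\vartheta\Phi'(u)+O(t^2)$ proves the first formula.

Now let $2\le m<\infty$. Call $a$ admissible if it is $\G$-measurable, takes values in $[-\alpha,1-\alpha]$, and has $E_ga=0$ on $K\cap N$. By Lemma \ref{NP} and (\ref{cond}),
\[
\Delta(th)=\sup_{a\text{ admissible}}E_{t\eta}\big[G_{t\vartheta}(\alpha+a)-G_{t\vartheta}(\alpha)\big].
\]
By (\ref{G}) and Taylor's formula, for $x\in[-\alpha,1-\alpha]$,
\[
G_{t\vartheta}(\alpha+x)-G_{t\vartheta}(\alpha)=\gamma_tx-\tfrac12t\vartheta\,\kappa_t(x)x^2 .
\]
Here $\gamma_t=G'_{t\vartheta}(\alpha)\to1$ and $\kappa_t(x)\to1/\Phi'(u)$ as $(t,x)\to(0,0)$. Moreover $\kappa_t(x)\ge\sqrt{2\pi}e^{-t^2\vartheta^2}\ge1$ for all $x$ when $t$ is small.

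Let $f_j$ be the component of $\eta^{\otimes j}$ orthogonal to $V_j(K\cap N)$. Then $f_j\in N^{\odot j}$ and $\|f_j\|=\delta_j\le\|\eta\|^j$. Put
\[
r_t=\sum_{j\ge m}\frac{t^j}{j!}I_j(f_j),\qquad W=\frac{I_m(f_m)}{m!}.
\]
We have $E_0W^2=\delta_m^2/m!$, and (W2) gives $t^{-m}r_t\to W$ in $L_4$. The $j$th kernel of an admissible $a$ is orthogonal to $V_j(K\cap N)$ by Lemma \ref{extend}. Hence (W1) gives $E_{t\eta}a=E_0[ar_t]$. We arrive at
\begin{equation}
\Delta(th)=\sup_{a\text{ admissible}}E_0J_t(a),\qquad J_t(a)=\gamma_tar_t-\tfrac12t\vartheta\,\ell_{t\eta}\,\kappa_t(a)a^2.\label{J}
\end{equation}

\emph{Upper bound.} Choose admissible $a_t$ attaining (\ref{J}) up to $t^{2m}$, and put $\bar a_t=a_t\one\{J_t(a_t)>0\}$. For small $t$ we have $|\bar a_t|\le2\gamma_t|r_t|/(t\vartheta\ell_{t\eta})$. This tends to $0$ in probability because $m\ge2$. Completing the square gives
\[
t^{1-2m}J_t(a_t)\le t^{1-2m}J_t(\bar a_t)\le\frac{\gamma_t^2\,(t^{-m}r_t)^2}{2\vartheta\,\ell_{t\eta}\,\kappa_t(\bar a_t)}.
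\]
On the right, $(t^{-m}r_t)^2\to W^2$ and $1/\ell_{t\eta}\to1$ in $L_2$. The factor $1/\kappa_t(\bar a_t)$ is bounded and tends to $\Phi'(u)$ in probability. The right side therefore converges in $L_1$, and
\[
\limsup_{t\downarrow0}t^{1-2m}\Delta(th)\le\frac{\Phi'(u)}{2\vartheta}E_0W^2.
\]

\emph{Lower bound.} Let $\varepsilon>0$. Lemma \ref{bounded}, applied to $f_m/m!$, gives a bounded $b$ with $E_gb=0$ on $K\cap N$ and $\|b-W\|_2\le\varepsilon$. As $W$ is $\G$-measurable, we may replace $b$ by $E_0(b\mid\G)$. For small $t$, the variable $a_t=t^{m-1}\Phi'(u)b/\vartheta$ is admissible, and it tends to $0$ uniformly. Hence
\[
t^{1-2m}E_0J_t(a_t)\longrightarrow\frac{\Phi'(u)}{2\vartheta}\big(2E_0[bW]-E_0b^2\big)\ge\frac{\Phi'(u)}{2\vartheta}\big(E_0W^2-\varepsilon^2\big).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\chapter{Applications and examples}

We begin with a condition on the model that implies (\ref{C}) for all functionals at once. The examples then show that optimality with two samples neither implies nor follows from optimality with one.

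\begin{korollar}\label{convex}
Suppose that each $K_i$ contains a convex set whose linear span is dense in $H_i$. Then all five statements of Theorem \ref{main} hold for every differentiable functional with nondegenerate gradient.
\end{korollar}

\begin{proof}
The nonnegative multiples of the convex set form a set $D\subset K_i$ that is closed under addition, and $D-D$ is dense in $H_i$. Let a form $p$ vanish on $K_i$. For $g,g'\in D$ the polynomial $\tau\mapsto p(g+\tau g')$ vanishes for $\tau\ge0$, hence at $\tau=-1$. So $p=0$ and $Z(K_i)=H_i$.
\end{proof}

\begin{anwendung}[Wilcoxon functional and monotone densities]
Let $\mathcal P=\mathcal Q$ consist of the distributions on $(0,1)$ with a monotone density, increasing or decreasing. Let $P_0=Q_0$ be uniform.

The cone $K_i$ consists of the monotone functions in $L_2$ with mean zero. Indeed, the difference quotients in (\ref{curve}) are monotone, and the monotone functions form a union of two closed convex sets. Conversely, a bounded centred monotone $g$ is the tangent of the densities $1+tg$, and Remark \ref{closed} removes the boundedness. Thus $K_i$ is weakly closed but not convex. Its increasing members span a dense subspace of the centred functions in $L_2$.

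The functional $k(P\otimes Q)=P\otimes Q(\{x\ge y\})-\frac12$ has $\kt_1(x)=x-\frac12$ and $\kt_2(y)=\frac12-y$. The centred and scaled rank sum differs from $T_n$ by $o_{P_{n,0}}(1)$, cf.\ \cite[Chapter 5]{O06}. By contiguity and Corollary \ref{convex}, the one-sided and the two-sided Wilcoxon test are asymptotically optimal at $P_0\otimes Q_0$ in the classes of Theorem \ref{main}. The density conditions of \cite{O06} fail here.

The side conditions matter. The function $\one\{x>\frac12\}-x$ lies in $K_1+\R\kt_1$ and is not monotone. By Theorem \ref{level}, the one-sided test is not optimal among all level $\alpha$ sequences.

The second sample matters too. Take $\mathcal Q=\{Q_0\}$ instead. A nonconstant monotone function has nonzero covariance with $x$, so $K\cap N=\{0\}$. By Theorem \ref{onesided} there is no optimal similar sequence. By Theorem \ref{loss} the loss is of order $t$ in every alternative direction not parallel to $e$.
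\end{anwendung}

\begin{beisp}[sparse normal means]
Let $1\le s<r$. Let $\mathcal P=\mathcal Q$ consist of the normal laws on $\R^r$ with identity covariance whose mean has at most $s$ nonzero coordinates. Let $P_0=Q_0$ have mean zero. Along a differentiable curve the Hellinger distance from $P_0$ is $O(t)$, so the mean satisfies $\mu_t=O(t)$. The tangent is $x\mapsto g^{\top}x$ with $g=\lim\mu_t/t$. Hence $K_i$ is the set of vectors in $\R^r$ with at most $s$ nonzero coordinates.

For the means $\mu$ of $P$ and $\nu$ of $Q$, put $k=\sum_j(\mu_j-\nu_j)$. Consider an alternative $h=(0,h_2)$. A monomial of degree at most $s$ involves at most $s$ variables, so no nonzero form of such a degree vanishes on $K_i$. Lemma \ref{low} gives $m(h)>s$. The product of $s+1$ distinct coordinates of the first component vanishes on $K$. It does not vanish at $\Pi h$, whose first component is $-\theta(h)e_1$. Thus $m(h)=s+1$.

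All statements of Theorem \ref{main} fail, and $\Delta(th)$ has exact order $t^{2s+1}$. So every exponent in Theorem \ref{loss} occurs.
\end{beisp}

\begin{beisp}[optimality for each sample alone]
In the preceding model take $r=2$, $s=1$ and $k=\mu_1-\nu_1$. Each $K_i$ is the union of the two coordinate axes. If either distribution is known, then $N$ is the second axis and lies in $K$. The one-sided gradient test is then optimal among similar tests.

With both distributions unknown, (\ref{C}) fails. The product of the two coordinates vanishes on $K_i$, but its derivative along the first axis does not. The one-sided two-sample problem therefore has no asymptotically optimal similar or unbiased test sequence.
\end{beisp}

\end{document}
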